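# Hybrid Algorithms for Ky Fan Inequalities with Three Mappings Applied in Unrestricted Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity extragradient algorithm of Onjai-uea and Phuengrattana couples a Ky Fan inequality with a quasi-nonexpansive multi-valued mapping $S$, a demicontractive mapping $T$ and an inverse strongly monotone mapping $B$. We prove strong convergence when $S,T,B$ are applied in an arbitrary order, with no bound on the gaps between their uses. To their hypotheses on the data we add that $I-T$ is demiclosed at zero and that all fixed points of $S$ are endpoints; neither addition can be omitted. Each iteration takes the extragradient step and gives at least one mapping a weight bounded away from zero. The viscosity parameters, summed over rounds in which all three mappings are used, satisfy conditions of Wittmann or Xu type. In this setting, suitable viscosity parameters exist exactly when each mapping has infinite total weight. If all four problems are treated in unrestricted order, every choice of viscosity parameters can fail.

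*Key words and phrases:* Ky Fan inequality; demicontractive mappings; multi-valued mappings; viscosity method; unrestricted order.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The Ky Fan inequality asks for $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $Sol(f,C)$ for its solution set, and $VI(B,C)$ in the case $f(x,y)=\langle Bx,y-x\rangle$.

In 2008, Quoc, Muu and Nguyen [12] solved (1.1) by an extragradient method. In 2019, Onjai-uea and Phuengrattana [11] combined that method with a contraction $h$ and three mappings $S,T,B$:
$$\begin{cases}
w_n=\operatorname{argmin}_{w\in C}\big[\lambda_nf(x_n,w)+\frac12\|w-x_n\|^2\big],\\
z_n=\operatorname{argmin}_{z\in C}\big[\lambda_nf(w_n,z)+\frac12\|z-x_n\|^2\big],\\
y_n=\alpha_nz_n+\beta_nu_n+\gamma_nP_C(I-\mu_n(I-T))z_n+\zeta_nP_C(I-\eta_nB)z_n,\\
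x_{n+1}=\sigma_nh(x_n)+(1-\sigma_n)y_n,
\end{cases}\tag{1.2}$$
where $x_1\in C$ and $u_n\in Sz_n$. Their Theorem 3.1 asserts strong convergence to a point of
$$\mathcal F=Sol(f,C)\cap F(S)\cap F(T)\cap VI(B,C).$$
It assumes that $\alpha_n,\beta_n,\gamma_n,\zeta_n$ are bounded away from zero and that $\mu_n\to0$. The statement needs correction, because its proof applies Opial's inequality to a point that varies with the index. In fact $\mu_n$ cannot decay arbitrarily (Theorem 3.2), and $T$ needs a closedness hypothesis (Example 5.1).

The requirement that every mapping act with substantial weight at every step has been relaxed in two ways for related methods. Bauschke [2] treated cyclic orders, and Cegielski and Zalas [4] and Gibali, Reich and Zalas [6] treated orders with bounded gaps. In 2026, Sulaver [13] allowed vanishing relaxation parameters, provided that they dominate $\sigma_n$ outside sets of finite viscosity weight. Unrestricted orders have mainly been studied without a viscosity term. Amemiya and Ando [1] obtained weak convergence for projections onto finitely many subspaces, and Dye and Reich [5] did so for three convex sets; see also Borodin and Kopecká [3].

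In this paper, we prove that (1.2) converges strongly with $S,T,B$ applied in unrestricted order, under the hypotheses of Theorem 3.1. We divide the iterations into rounds, each ending as soon as all three mappings have received a fixed amount of weight. The conditions of Wittmann [14] and Xu [15] are imposed only on the sums of $\sigma_n$ over the rounds. The lengths of the rounds, and the distribution of $\sigma_n$ inside them, are arbitrary. We know of no earlier viscosity theorem of this kind, even for three firmly nonexpansive mappings.

Theorem 3.2 then characterizes the weights for which suitable $\sigma_n$ exist, and gives the exact replacement for the condition $\mu_n\to0$ in our setting. Theorem 5.4 shows that three cannot be replaced by four, however $\sigma_n$ is chosen.

## 2. Preliminaries and Useful Lemmas

We write $\rightharpoonup$ for weak convergence and $F(\cdot)$ for fixed point sets. Expanding the square gives
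$$x_n\rightharpoonup p,\quad\|x_n-p\|^2\to\rho\quad\Longrightarrow\quad\|x_n-y\|^2\to\rho+\|p-y\|^2\quad(y\in H).\tag{2.1}$$

A mapping $T:C\to C$ is *$\kappa$-demicontractive*, $0\le\kappa<1$, if $F(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2$ for $x\in C$, $p\in F(T)$. For such $x,p$ and $\mu\in[0,1]$,
$$\|(1-\mu)x+\mu Tx-p\|^2\le\|x-p\|^2-\mu(1-\kappa-\mu)\|x-Tx\|^2.\tag{2.2}$$
Thus $F(T)$ is the fixed point set of a quasi-nonexpansive mapping, so it is closed and convex. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x=Tx$. By Browder's principle, this holds for nonexpansive $T$.

A mapping $B:C\to H$ is *$\delta$-inverse strongly monotone*, $\delta>0$, if $\langle Bx-By,x-y\rangle\ge\delta\|Bx-By\|^2$ on $C$. For $0<\eta<2\delta$, the mapping $P_C(I-\eta B)$ is then nonexpansive, with fixed point set $VI(B,C)$.

Let $S$ map $C$ to nonempty compact subsets of $C$, and let $\mathcal H$ be the Hausdorff metric. Then $S$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\mathcal H(Sx,Sp)\le\|x-p\|$ for $x\in C$, $p\in F(S)$. It satisfies *condition (E)* if, for some $\mu\ge1$,
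$$\operatorname{dist}(x,Sy)\le\mu\operatorname{dist}(x,Sx)+\|x-y\|,\quad\forall x,y\in C.$$
A point $p$ with $Sp=\{p\}$ is an *endpoint*.

The following assumptions on $f$ are implied by those of [11].

**Assumptions $\mathcal A$.** For all $x,y,z\in C$:

- (A1) $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (A2) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$, with constants $c_1,c_2>0$;
- (A3) $f(x,\cdot)$ is convex and lower semicontinuous;
- (A4) either every $f(\cdot,y)$ is sequentially weakly upper semicontinuous, or $f$ is monotone and every $f(\cdot,y)$ is upper semicontinuous on line segments.

The next lemma is standard; part (ii) goes back to [12].

**Lemma 2.1.** *Let $f$ satisfy $\mathcal A$, and let $w_n,z_n$ be obtained from points $x_n\in C$ as in (1.2), with $\inf\lambda_n>0$.*

(i) *$Sol(f,C)$ is closed and convex.*

(ii) *For $p\in Sol(f,C)$,*
$$\|z_n-p\|^2\le\|x_n-p\|^2-(1-2\lambda_nc_1)\|x_n-w_n\|^2-(1-2\lambda_nc_2)\|w_n-z_n\|^2.$$

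(iii) *If $x_n\rightharpoonup x$, $x_n-w_n\to0$ and $w_n-z_n\to0$, then $x\in Sol(f,C)$.*

*Proof.* By (A1), $Sol(f,C)$ lies in the closed convex set $\{x\in C:f(y,x)\le0\ \forall y\in C\}$. If $x$ is in this set and $y_t=x+t(y-x)$ with $0<t<1$, then $0=f(y_t,y_t)\le tf(y_t,y)$. Letting $t\to0$ gives $f(x,y)\ge0$. So the two sets coincide, which proves (i).

The optimality conditions for $w_n$ and $z_n$ are, for $y\in C$,
$$\lambda_n(f(x_n,y)-f(x_n,w_n))\ge\langle x_n-w_n,y-w_n\rangle,$$
$$\lambda_n(f(w_n,y)-f(w_n,z_n))\ge\langle x_n-z_n,y-z_n\rangle.$$
Taking $y=z_n$ in the first and using (A2), we get
$$\lambda_nf(w_n,y)\ge\langle x_n-z_n,y-z_n\rangle+\langle x_n-w_n,z_n-w_n\rangle-\lambda_nc_1\|x_n-w_n\|^2-\lambda_nc_2\|w_n-z_n\|^2.$$
For $y=p$ the left side is nonpositive, and (ii) follows. In (iii) we obtain $\liminf f(w_n,y)\ge0$. The first alternative of (A4) then gives $f(x,y)\ge0$. The second gives $f(y,x)\le0$ for all $y$, which suffices by the proof of (i). □

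**Lemma 2.2.** *Let $S$ have compact values and satisfy (E). If $z_n\rightharpoonup x$ and $\operatorname{dist}(z_n,Sz_n)\to0$, then $x\in Sx$.*

*Proof.* Along a subsequence, $\|z_n-x\|^2\to\rho$ and nearest points of $Sx$ to $z_n$ converge to some $y\in Sx$. Condition (E) gives $\limsup\|z_n-y\|^2\le\rho$. Hence $y=x$ by (2.1). □

**Lemma 2.3.** ([15]) *Let $a_n,d_n,c\ge0$ and $b_n\in[0,1]$, with $\sum b_n=\infty$ and $\sum d_n<\infty$. If $a_{n+1}\le(1-b_n)a_n+b_nc+d_n$ for large $n$, then $\limsup a_n\le c$.*

This is the usual form of Xu's lemma applied to $\max\{a_n-c,0\}$.

## 3. Main Results

The effective weights of $S,T,B$ in (1.2) are
$$\theta_n^1=\beta_n,\qquad\theta_n^2=\gamma_n\mu_n,\qquad\theta_n^3=\zeta_n.$$
For a set $J$ of indices, put $\theta^i(J)=\sum_{n\in J}\theta^i_n$. Fix $a\in(0,1)$ and consider the conditions:

- (C1) $\sigma_n\in[0,1]$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$;
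- (C2) $\{\lambda_n\}$ lies in a compact subset of $(0,1/\max\{2c_1,2c_2\})$;
- (C3) $\mu_n\in[0,1-\kappa]$;
- (C4) $\{\eta_n\}$ lies in a compact subset of $(0,2\delta)$;
- (C5) $\alpha_n,\beta_n,\gamma_n,\zeta_n\ge0$ have sum $1$, $\alpha_n\ge a$, and $\max_i\theta^i_n\ge a$.

Thus any two of the three mappings may be skipped at any step.

If the three series $\sum_n\theta_n^i$ diverge, we divide $\mathbb N$ into consecutive intervals $I_1,I_2,\dots$, called *rounds*. Each $I_k$ is as short as possible subject to $\theta^i(I_k)\ge a$ for $i=1,2,3$. By minimality,
$$\min_i\theta^i(I_k)<2.\tag{3.1}$$
Put $s_k=\sum_{n\in I_k}\sigma_n$. Our last condition is:

- (C6) $\sum_n\theta^i_n=\infty$ for $i=1,2,3$, and $s_k\to0$.

**Theorem 3.1.** *Let $f$ satisfy $\mathcal A$. Let $T:C\to C$ be $\kappa$-demicontractive with $I-T$ demiclosed at zero, and let $B:C\to H$ be $\delta$-inverse strongly monotone. Let $S$ be a compact-valued quasi-nonexpansive mapping on $C$ satisfying (E), with $Sp=\{p\}$ for all $p\in F(S)$. Suppose that $\mathcal F\ne\emptyset$ and that $h:C\to C$ is an $\ell$-contraction. Assume (C1)–(C6) and one of the following:*

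(a) *$\sum_k|s_{k+1}-s_k|<\infty$, or $s_k>0$ and $s_{k+1}/s_k\to1$;*

(b) *two of the three sequences $\{\theta^i_n\}$ are bounded below by $a$;*

(c) *$\theta_n^i>0$ and $\sigma_n/\theta^i_n\to0$ for $i=1,2,3$.*

*Then the sequence $\{x_n\}$ generated by (1.2) converges strongly to the unique $q\in\mathcal F$ with*
$$\langle q-h(q),x-q\rangle\ge0,\quad\forall x\in\mathcal F.$$
*In case (c), the equality $Sp=\{p\}$ is needed only for $p\in\mathcal F$.*

Case (a) is the principal result. Case (c) follows the usual argument (compare [9, 13]) and is included to cover the endpoint hypothesis of [11, Theorem 3.1].

*Proof.* Put $\Omega_0=Sol(f,C)$, $\Omega_1=F(S)$, $\Omega_2=F(T)$ and $\Omega_3=VI(B,C)$. By Section 2, these sets are sequentially weakly closed, and $\Omega_0,\Omega_2,\Omega_3$ are convex. If $p$ is an endpoint and $u\in Sx$, then
$$\|u-p\|\le\mathcal H(Sx,Sp)\le\|x-p\|.$$
For $x$ on a segment joining two points of $\mathcal F$, this forces $u=x$. Hence $\mathcal F$ is closed and convex, and $q$ is the unique fixed point of $P_{\mathcal F}h$. Put $g=h(q)-q$, so that $\langle g,p-q\rangle\le0$ for $p\in\mathcal F$.

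**Step 1. Basic estimates.** Define
$$r_n^1=\|z_n-u_n\|,\qquad r_n^2=\|z_n-Tz_n\|,\qquad r_n^3=\|z_n-P_C(I-\eta_nB)z_n\|.$$
Note that $P_C(I-\mu_n(I-T))z_n=(1-\mu_n)z_n+\mu_nTz_n$. The $i$-th mapping in the formula for $y_n$ does not increase distances to points of $\Omega_i$. By Lemma 2.1(ii) and the triangle inequality,
$$\|y_n-p\|\le\|x_n-p\|+\sum_{i:\,p\notin\Omega_i}\theta_n^ir_n^i,\quad\forall p\in\Omega_0.\tag{3.2}$$
In case (c) we use this only for $p=q$. Induction gives
$$\|x_n-q\|\le R:=\max\{\|x_1-q\|,\ \|g\|/(1-\ell)\}.$$

Put $\Gamma_n=\|x_n-q\|^2$, $D_n=\Gamma_n-\|y_n-q\|^2$ and $b_n=\langle g,x_{n+1}-q\rangle$. Expanding the squared norm of a convex combination and using (2.2), we find
$$\|y_n-q\|^2\le\|z_n-q\|^2-\alpha_n\theta^1_n(r_n^1)^2-(1-\kappa-\mu_n+\alpha_n\mu_n)\theta^2_n(r_n^2)^2-\alpha_n\theta^3_n(r_n^3)^2.$$
Here $1-\kappa-\mu_n+\alpha_n\mu_n\ge a(1-\kappa)$. So there is $c>0$ with
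$$D_n\ge c\Big(\|x_n-w_n\|^2+\|w_n-z_n\|^2+\sum_{i=1}^3\theta_n^i(r_n^i)^2\Big).\tag{3.3}$$
Consequently, for some $M>0$,
$$|b_n|\le M,\qquad\|x_{n+1}-y_n\|\le M\sigma_n,\qquad\|x_{n+1}-x_n\|\le M\big(\sigma_n+\sqrt{D_n}\big).\tag{3.4}$$
Write $x_{n+1}-q=[\sigma_n(h(x_n)-h(q))+(1-\sigma_n)(y_n-q)]+\sigma_ng$ and use $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. With $\ell'=1-\ell^2$, this gives
$$\Gamma_{n+1}\le(1-\ell'\sigma_n)\Gamma_n+2\sigma_nb_n-(1-\sigma_n)D_n.\tag{3.5}$$

We also have the following property.

(D) *If $D_n\to0$ and $x_n\rightharpoonup p$ along a sequence of indices, then $p\in\Omega_0$. If also $r^i_n\to0$ along it, then $p\in\Omega_i$.*

This follows from (3.3), Lemmas 2.1 and 2.2, and the hypothesis on $T$. For $i=3$, pass to a subsequence with $\eta_n\to\eta$ and apply Browder's principle to $P_C(I-\eta B)$, noting that $\{Bz_n\}$ is bounded.

**Step 2. Case (c).** Let $\varepsilon>0$. Suppose that $2\sigma_nb_n-(1-\sigma_n)D_n>2\varepsilon\sigma_n$ along a subsequence. There $b_n>\varepsilon$ and $D_n=O(\sigma_n)$, so all $r_n^i\to0$ by (3.3). By (D) and (3.4), some $p\in\mathcal F$ satisfies $\langle g,p-q\rangle\ge\varepsilon$, which is impossible. Now (3.5) and Lemma 2.3 give $\limsup\Gamma_n\le2\varepsilon/\ell'$. Hence $x_n\to q$.

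From now on, assume (a) or (b).

**Step 3. A monotone quantity.** Let $J_\nu$ be finite intervals of indices with
$$\sum_{n\in J_\nu}(\sigma_n+D_n)\to0\quad(\nu\to\infty).\tag{3.6}$$
A *mark* is a sequence $t=(t_\nu)$, with $t_\nu\in J_\nu$, for which limits
$$x_{t_\nu}\rightharpoonup p(t),\qquad\|x_{t_\nu}-p(t)\|^2\to\rho(t)$$
exist. Every choice of indices becomes a mark along a subsequence of $\nu$. Passing to a subsequence does not change the limits of existing marks, so we do this freely, finitely many times. By (D) and (2.1), $p(t)\in\Omega_0$ and $0\le\rho(t)\le R^2$.

We need three facts.

(i) *Shifting a mark inside $J_\nu$ by a bounded number of places preserves $p$ and $\rho$.* This follows from (3.4) and (3.6).

(ii) *Subintervals $J'_\nu\subset J_\nu$ with $\theta^i(J'_\nu)\ge a$ contain a mark $t$ with $p(t)\in\Omega_i$.* Indeed, the minimum of $(r^i_n)^2$ on $J'_\nu$ is at most $(ca)^{-1}\sum_{J_\nu}D_n$, so (D) applies.

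(iii) *Let $t\le t'$ be marks. Suppose that, for each $i$, either $p(t)\in\Omega_i$ or $\theta^i([t_\nu,t'_\nu))$ is bounded. Then*
$$\rho(t')+\|p(t')-p(t)\|^2\le\rho(t).$$
To see this, sum (3.2) with $p=p(t)$ over $[t_\nu,t'_\nu)$ and use (3.4). For each $i$ with $p(t)\notin\Omega_i$,
$$\sum_{n\in[t_\nu,t'_\nu)}\theta_n^ir_n^i\le\Big(\theta^i([t_\nu,t'_\nu))\,c^{-1}\sum_{n\in J_\nu}D_n\Big)^{1/2}\to0.$$
Thus $\|x_{t'_\nu}-p(t)\|\le\|x_{t_\nu}-p(t)\|+o(1)$, and (2.1) gives (iii).

We claim that marks $t\le t'$ satisfy
$$\rho(t')+\tfrac12\|p(t')-p(t)\|^2\le\rho(t)\tag{3.7}$$
*whenever (b) holds or at least one of the three sequences $\theta^i([t_\nu,t_\nu'))$ is bounded.*

The labels $1,2,3$ are symmetric in (i)–(iii), so we may permute them. Say that $n$ has *type $i$* if $\theta_n^i\ge a$. By (C5), every index has at least one type. By (ii), a mark whose indices have type $i$ has its weak limit in $\Omega_i$.

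Suppose first that $\theta^3([t_\nu,t'_\nu))$ is bounded. Then these intervals contain at most $N$ indices of type 3, for some fixed $N$. If $t'_\nu-t_\nu$ is bounded along a subsequence, (i) gives (3.7). Otherwise, shift $t$ forward by at most $N$ places and relabel, so that $t_\nu$ has type 1. Then $p(t)\in\Omega_1$.

If $\theta^2([t_\nu,t'_\nu))<a$ for infinitely many $\nu$, then (iii) gives (3.7). If not, apply (ii) to the shortest interval that starts at $t_\nu$ and has $\theta^2$-weight at least $a$. We get a mark $m$ with
$$t\le m\le t',\qquad p(m)\in\Omega_2,\qquad\theta^2([t_\nu,m_\nu))<a.$$
No index of $[t_\nu,m_\nu)$ has type 2. Hence $m_\nu$ is at most $N+1$ places after the last index of type 1 in $[t_\nu,m_\nu]$. By (i), $p(m)\in\Omega_1\cap\Omega_2$. Therefore (iii) applies to both pairs $(t,m)$ and $(m,t')$, and
$$\rho(t')+\|p(t')-p(m)\|^2+\|p(m)-p(t)\|^2\le\rho(t).$$
This implies (3.7).

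Under (b), label the weights so that $\theta_n^1,\theta_n^3\ge a$. Then every mark has its weak limit in $\Omega_1\cap\Omega_3$. Either (iii) applies directly, or the same choice of $m$ proves (3.7).

**Step 4. Few rounds are bad.** Fix $\varepsilon>0$. There is $\varepsilon'>0$ such that
$$p\in\Omega_0,\quad\|p-q\|\le R,\quad\langle g,p-q\rangle\ge\varepsilon\quad\Longrightarrow\quad\max_{1\le i\le3}\operatorname{dist}(p,\Omega_i)\ge\varepsilon'.\tag{3.8}$$
Otherwise a weak cluster point of counterexamples would be a point $p\in\mathcal F$ with $\langle g,p-q\rangle\ge\varepsilon$. Fix a positive integer $K\ge2R^2/\varepsilon'^2$. Call a round *bad* if it contains an index $n$ with $b_n>\varepsilon$.

*Let $J_\nu$ be unions of consecutive rounds that satisfy (3.6). In case (a), suppose that each consists of $L$ rounds, where $L$ is any fixed number. Then $J_\nu$ contains at most $K$ bad rounds for large $\nu$.*

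Suppose instead that, along a subsequence, we can select $K+1$ bad rounds in $J_\nu$. By (3.4), each selected round contains a mark $t$ with $\langle g,p(t)-q\rangle\ge\varepsilon$. By (3.8) and (ii), the same round contains another mark whose weak limit is at distance at least $\varepsilon'$ from $p(t)$. We may assume that the order of all these marks is independent of $\nu$. By (3.1) and (3.7), $\rho$ drops by at least $\varepsilon'^2/2$ between the two marks of each selected round.

Moreover, $\rho$ does not increase between selected rounds. Under (b) this is (3.7). Under (a), pass to a subsequence on which the selected rounds have fixed positions among the $L$ rounds, and add a mark at the start of every round. Then (3.1) and (3.7) apply to each pair of consecutive marks.

It follows that $(K+1)\varepsilon'^2/2\le R^2$, a contradiction. Note that $K$ does not depend on $L$.

**Step 5. Convergence.** We group the rounds into consecutive intervals $J_\nu=[j_\nu,j_{\nu+1})$. Put $\omega_\nu=\sum_{n\in J_\nu}\sigma_n$ and $s^*_\nu=\max\{s_k:I_k\subset J_\nu\}$. The grouping is chosen so that
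$$\omega_\nu\to0,\qquad Ks_\nu^*\le2\varepsilon\omega_\nu+d_\nu\ \text{ for large }\nu,\tag{3.9}$$
where $d_\nu\ge0$ and $\sum d_\nu<\infty$.

Under (a), let each $J_\nu$ consist of a fixed number $L\ge K/\varepsilon$ of rounds. Then
$$s_\nu^*\le\frac{\omega_\nu}L+\sum_{I_k\subset J_\nu}|s_{k+1}-s_k|.$$
The last term is either summable in $\nu$ or $o(\omega_\nu)$, so (3.9) holds.

Under (b), suppose that $J_\nu$ starts with $I_k$, and put $\bar s=\sup_{j\ge k}s_j>0$. Add rounds until $\omega_\nu\ge\sqrt{\bar s}$. Then $\omega_\nu\le\sqrt{\bar s}+\bar s$ and $s^*_\nu\le\sqrt{\bar s}\,\omega_\nu$, so (3.9) holds again.

For large $\nu$ we have
$$E_\nu:=\sum_{n\in J_\nu}\big(2\sigma_nb_n-(1-\sigma_n)D_n\big)\le2\varepsilon\omega_\nu+2MKs^*_\nu.\tag{3.10}$$
Indeed, suppose that (3.10) fails along a subsequence. There $E_\nu>0$, so eventually $\sum_{J_\nu}D_n\le4M\omega_\nu$, and (3.6) holds. By Step 4, these intervals eventually contain at most $K$ bad rounds. This gives (3.10), a contradiction.

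By (3.5), every $n\in J_\nu$ satisfies
$$\Gamma_{j_{\nu+1}}-2M\omega_\nu\le\Gamma_n\le\Gamma_{j_\nu}+2M\omega_\nu.\tag{3.11}$$
Summing (3.5) over $J_\nu$ and using (3.9)–(3.11), we obtain, for large $\nu$,
$$(1+\ell'\omega_\nu)\Gamma_{j_{\nu+1}}\le\Gamma_{j_\nu}+E_\nu+2M\omega_\nu^2\le\Gamma_{j_\nu}+(3+4M)\varepsilon\omega_\nu+2Md_\nu.$$
Divide by $1+\ell'\omega_\nu$. Since $\sum\omega_\nu=\infty$, Lemma 2.3 and (3.11) give $\limsup\Gamma_n\le(3+4M)\varepsilon/\ell'$. The constant $M$ does not depend on $\varepsilon$, so $x_n\to q$. □

Now fix $\kappa,\delta,c_1,c_2$ and parameters satisfying (C2)–(C5). Call a sequence $\{\sigma_n\}$ with (C1) *admissible* if $x_n\to q$ for all data $H,C,f,S,T,B,h$ as in Theorem 3.1, all starting points and all selections $u_n$.

**Theorem 3.2.** *Assume (C2)–(C5).*

(i) *If $\{\sigma_n\}$ is admissible, then (C6) holds.*

(ii) *An admissible sequence exists if and only if*
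$$\sum\beta_n=\sum\gamma_n\mu_n=\sum\zeta_n=\infty.$$

(iii) *If $\beta_n,\zeta_n\ge a$ for all $n$, as in [11], then a sequence with (C1) is admissible if and only if (C6) holds.*

*Proof.* Take $H=C=\mathbb R$, $f=0$, $h\equiv1$ and $x_1=1$. Start from $Sx=\{x\}$, $T=I$, $B=0$. Fix $i$, and replace only the $i$-th of these mappings by $Sx=\{0\}$, $T=0$ or $Bx=x/(2\delta)$, respectively. Then $\mathcal F=\{0\}$, $x_n\in[0,1]$, and
$$x_{n+1}-x_n\ge\sigma_n(1-x_n)-\theta_n^ix_n.$$
If $x_n\to0$, then for all large $n$ and all $n'>n$,
$$\frac12\sum_{j\in[n,n')}\sigma_j\le\big(1+\theta^i([n,n'))\big)\sup_{j\ge n}x_j.$$
Hence $\sum_n\theta_n^i=\infty$ for each $i$. Applying the same inequality to rounds and using (3.1), we get $s_k\to0$. This proves (i).

If the three series diverge, take $\sigma_n=1/((k+1)|I_k|)$ for $n\in I_k$. This sequence is admissible by Theorem 3.1(a), which proves (ii). Part (iii) follows from (i) and Theorem 3.1(b). □

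**Remark 3.3.**

(1) The endpoint hypothesis in cases (a) and (b) is the one used in [11, Theorem 3.2].

(2) In fact (iii) of Step 3, a weak limit serves as a reference point for as long as the mappings in use fix it. This idea comes from the study of unrestricted projections [3, 5]. The new ingredient is the bound on the number of bad rounds, which is independent of their lengths and of $L$.

## 4. Application to Variational Inequalities

Let $i(n)\in\{1,2,3\}$ take each value infinitely often. Divide $\mathbb N$ into consecutive rounds, each ending as soon as all three values have occurred in it. Put $\sigma_n=1/(k+1)$ if $n$ ends the $k$-th round, and $\sigma_n=0$ otherwise. This rule needs no knowledge of future values of $i(n)$.

**Theorem 4.1.** *Let $S,T,B,h$ be as in Theorem 3.1, and let $A:C\to H$ be monotone and $L$-Lipschitz. Suppose that*
$$\mathcal F=VI(A,C)\cap F(S)\cap F(T)\cap VI(B,C)\ne\emptyset.$$
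*Let $0<\lambda<1/L$, $0<\eta<2\delta$ and $x_1\in C$. With $i(n)$ and $\sigma_n$ as above, define*
$$\begin{cases}w_n=P_C(x_n-\lambda Ax_n),\qquad z_n=P_C(x_n-\lambda Aw_n),\\ x_{n+1}=\sigma_nh(x_n)+\frac12(1-\sigma_n)(z_n+v_n),\end{cases}$$
*where $v_n\in Sz_n$, $v_n=\kappa z_n+(1-\kappa)Tz_n$ or $v_n=P_C(z_n-\eta Bz_n)$ according as $i(n)=1$, $2$ or $3$. Then $\{x_n\}$ converges strongly to the point $q=P_{\mathcal F}h(q)$.*

*Proof.* The bifunction $f(x,y)=\langle Ax,y-x\rangle$ is monotone and continuous, and it satisfies (A2) with $c_1=c_2=L/2$. For this $f$, the two minimizations in (1.2) are the stated projections. Take $\mu_n=1-\kappa$ and $a=(1-\kappa)/2$. Then the rounds agree with those of Section 3, and $s_k=1/(k+1)$. Theorem 3.1(a) applies. □

## 5. Examples

In each example of this section, convergence to a common solution fails for every sequence $\{\sigma_n\}\subset[0,1]$.

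**Example 5.1.** *Demiclosedness cannot be omitted.* Let $C=[0,2]$, $f=0$, $Sx=\{x\}$, $B=0$, $h\equiv2$ and $x_1=2$. Put $Tx=0$ for $x\le1$ and $Tx=(x+1)/2$ for $x>1$. Then $T$ is $0$-demicontractive and $\mathcal F=\{0\}$, but $x_n>1$ for all $n$.

The other two examples use a comparison with the iteration that has no viscosity term.

**Lemma 5.2.** *Let $V_n:H\to H$ be nonexpansive. Suppose that $\bar x_{n+1}=V_n\bar x_n$ and $\|\bar x_n-u\|\le R$ for all $n$. If $x_1=\bar x_1$ and $x_{n+1}=\sigma_nu+(1-\sigma_n)V_nx_n$ with $\sigma_n\in[0,1]$, then $\|x_n-u\|\le2R$ for all $n$.*

*Proof.* We have $\|x_{n+1}-\bar x_{n+1}\|\le\sigma_nR+(1-\sigma_n)\|x_n-\bar x_n\|$. By induction, $\|x_n-\bar x_n\|\le R$. □

**Example 5.3.** *In Theorem 3.1(a), it is not enough that the points of $\mathcal F$ be endpoints.* Let $C=H=\mathbb C\times\mathbb R$, $f=0$ and $h\equiv(0,3)$. Let $K_\pm$ be the cones generated by $\{(\xi,3):|\xi|\le1,\ \pm\operatorname{Re}\xi\ge\frac12\}$. Put
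$$S(\xi,t)=\{(\xi',t):|\xi'|\le|\xi|\},\qquad T=P_{K_+},\qquad B=I-P_{K_-}.$$
Then $S$ is nonexpansive for $\mathcal H$, so it satisfies (E). Also $\mathcal F=\{0\}$ and $S0=\{0\}$.

Take $\mu_n=\eta_n=1$ and $\alpha_n=\frac12$, and use one mapping at each step. At the $j$-th use of $S$, select $(e^{\mathrm i/j}\xi,t)$. That step multiplies $\xi$ by $\cos(\frac1{2j})e^{\mathrm i/(2j)}$.

Starting from $(1,3)$, these steps keep $\frac34\le|\xi|\le1$ and enter each of $K_\pm$ infinitely often. At each visit insert a step with $T$ or $B$, respectively; it does not move the point. For the resulting order, Lemma 5.2 with $R=1$ gives $\|x_n\|\ge1$ for all $n$.

Finally, we show that four mappings cannot be allowed. Moving along an orthonormal sequence on widely separated time scales is a device of Hundal [7] and of Kopecká and Paszkiewicz [8]. Here it is used to keep a whole orbit far from the common fixed points. We recall that the proximal mapping $(I+\nabla\varphi)^{-1}$ of a differentiable convex function $\varphi$ is firmly nonexpansive, and that its fixed points are the minimizers of $\varphi$ [10].

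**Theorem 5.4.** *There are a separable Hilbert space $H$, differentiable convex functions $\varphi_1,\dots,\varphi_4$ on $H$ with a common minimizer, points $u,x_1\in H$, and a sequence $i(n)$ taking each value in $\{1,2,3,4\}$ infinitely often, with the following property. Put $U_i=(I+\nabla\varphi_i)^{-1}$. For every $\{\sigma_n\}\subset[0,1]$, the iterates*
$$x_{n+1}=\sigma_nu+(1-\sigma_n)U_{i(n)}x_n$$
*stay at distance at least $1$ from $\bigcap_iF(U_i)$.*

*Proof.* The notation is independent of Section 3. We first build a bounded polygonal path with coloured edges such that:

(∗) *If an edge has displacement $d$, then $\langle d,y\rangle\ge0$ whenever $y$ is its terminal vertex or a vertex of a later edge of the same colour.*

**Step 1. Spirals.** Let $E$ have an orthonormal basis consisting of *base vectors* $e_1,e_2,\dots,e_2',e_3',\dots$ and countably many *auxiliary vectors*. Call a nonnegative combination of base vectors *positive*.

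A *spiral* is a planar polygon that turns about $0$ through a total angle at most $\pi/2$, in at least two equal steps of angle $\vartheta$. Each step multiplies the norm by $\cos^{-2}\vartheta$. Its vertices $c_j$ satisfy
$$\langle c_{j+1}-c_j,c_k\rangle>0\quad(k\ge j),$$
because $\cos((k-j-1)\vartheta)\cos^{-2}\vartheta>\cos((k-j)\vartheta)$.

The total growth factor tends to $1$ as the subdivision is refined. We can therefore choose numbers $\sqrt2<r_2<r_3<\dots<2$ and the following spirals:

- $G_1$, from $e_1+e_2$ to $r_2e_2$;
- $G_m$, from $r_me_m$ to $r_{m+1}e_{m+1}$, for $m\ge2$;
- $G'_m$, from $r_me_m$ to $r_{m+1}e_m'$, for $m\ge2$.

List their segments as $\Sigma_1,\Sigma_2,\dots$, taking the spirals in the order $G_1,G_2,G_2',G_3,G_3',\dots$ and each spiral from start to end. Let $\Delta_l$ be the displacement of $\Sigma_l$. Put $\varsigma_l=(-1)^{m+1}$ if $\Sigma_l$ belongs to $G_m$ or $G'_m$. Call two segments *neighbours* if the planes of their spirals are not orthogonal. Choose $\tau_l\in(0,\frac12]$ such that
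$$\langle\Delta_l,\tilde c\rangle\ge8\tau_l\quad\text{if }\tilde c\in\Sigma_j,\ j\ge l,\text{ and }\Sigma_j,\Sigma_l\text{ belong to the same spiral}.\tag{5.1}$$

**Step 2. Three colours.** We choose positive integers $N_l$ and linearly independent vectors $v_l^1,v_l^2$ in the auxiliary span such that, for $j<l$ and $i=1,2$,
$$\|v_l^i\|^2\le\frac{\tau_l}{4N_l},\qquad N_l\ge\frac{5N_j}{\tau_j},\tag{5.2}$$
$$\langle v_l^i,v_j^i\rangle=0,\qquad\langle v_l^2,v_j^1\rangle=-\langle v_l^1,v_j^2\rangle=\begin{cases}10\varsigma_l/N_l&\text{if }\Sigma_j,\Sigma_l\text{ are neighbours},\\0&\text{otherwise}.\end{cases}\tag{5.3}$$
This is done by induction. By linear independence, the span of the earlier vectors contains $\hat v^1,\hat v^2$ that satisfy (5.3) with $N_l$ replaced by $1$. Put $v_l^i=(\hat v^i+f^i)/N_l$, where $f^1,f^2$ are unused auxiliary basis vectors. Then (5.2) holds for large $N_l$.

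Divide $\Sigma_l$ into $N_l$ equal pieces. Let $(i,i')=(1,2)$ if $\varsigma_l=1$, and $(i,i')=(2,1)$ otherwise. Replace each piece $[c,c^+]$ by three edges with the indicated colours:
$$c\ \xrightarrow{\ i\ }\ c+v_l^i\ \xrightarrow{\ 3\ }\ (1-\tau_l/N_l)c^++v_l^{i'}\ \xrightarrow{\ i'\ }\ c^+.$$

For $m\ge2$, *loop $m$* starts with the edge $e_1\to e_1+e_2$. It then follows the modified spirals $G_1,\dots,G_{m-1},G_m'$ and ends with $r_{m+1}e_m'\to0\to e_1$. The three added edges have colour 1. We check (∗) for the concatenation of loops $2,3,\dots$.

*Colour $i\in\{1,2\}$.* Each vertex of an edge of this colour is a positive vector, possibly plus some $v^i_j$. The displacements are
$$e_1,\qquad e_2,\qquad v_l^i,\qquad(\tau_l/N_l)c^+-v_l^i,\qquad-r_{m+1}e'_m.$$
The last is orthogonal to all subsequent vertices. By (5.3), the only other negative term arises between $(\tau_l/N_l)c^+-v_l^i$ and a vertex $\chi\tilde c+v_l^i$, where $\tilde c\in\Sigma_l$ and $\chi\in[\frac12,1]$. Since $\langle c^+,\tilde c\rangle\ge1$, this inner product is at least $\tau_l/(2N_l)-\tau_l/(4N_l)>0$. Note also that every displacement of colour 1 or 2 has nonnegative inner product with $e_1$.

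*Colour 3.* A displacement $d$ over $\Sigma_l$ satisfies
$$N_ld=(\Delta_l-\tau_lc^+)+N_l\varsigma_l(v_l^2-v_l^1).$$
A vertex of an edge of colour 3 over $\Sigma_j$ has the form $y=\chi\tilde c+v_j^i$, with $\tilde c\in\Sigma_j$ and $\chi\in[\frac12,1]$. Split $\langle N_ld,y\rangle$ into its base and auxiliary parts. Both vanish unless the segments are neighbours. For neighbours, (5.1)–(5.3) give:

| Position of $\Sigma_j$ | Base part | Auxiliary part |
|---|---|---|
| $j<l$ | $\ge-10$ | $10$ |
| $j=l$ | $\ge2\tau_l$ | $\ge-\tau_l/2$ |
| $j>l$, same spiral | $\ge2\tau_l$ | $-10N_l/N_j\ge-2\tau_l$ |
| $\Sigma_l$ in $G_m$, and $\Sigma_j$ in $G_{m+1}$ or $G_{m+1}'$ | $\ge0$ | $10N_l/N_j$ |

In the last row, (5.1) at the endpoint of $G_m$ shows that $\Delta_l-\tau_lc^+$ has a positive $e_{m+1}$-coordinate. The only remaining pair of neighbours has $\Sigma_l$ in $G_m$ and $\Sigma_j$ in $G'_m$. It does not occur in (∗), since $G_m'$ is used only in loop $m$, while $G_m$ is first used in loop $m+1$. This proves (∗).

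All vertices have norm at most $3$. Those on edges of colour 3 satisfy $\langle y,e_1-e_2\rangle\le0$.

**Step 3. Four colours.** Start from $(e_1,e_1)\in E\oplus E$. For $m=2,3,\dots$, first run loop $m$ in the first coordinate. Then run it in the second coordinate, with colour 3 renamed 4. The resting coordinate always equals $e_1$, so (∗) still holds. The functional $\psi(y^1,y^2)=\langle y^2-y^1,e_1-e_2\rangle$ satisfies
$$\psi\ge1\text{ on edges of colour 3},\qquad\psi\le-1\text{ on edges of colour 4}.\tag{5.4}$$

**Step 4. Lifting to a sphere.** Let $a_0,a_1,\dots$ be the vertices of this path. Form $H$ by adjoining orthogonally to $E\oplus E$ an orthonormal sequence $g_0,g_1,\dots$ and a further orthogonal vector $u$ with $\|u\|=13$. Extend $\psi$ by zero, and put $\varrho(y)=(25-\|y\|^2)^{1/2}$. Replace the edge $[a_k,a_{k+1}]$, with displacement $d$, by two consecutive arcs of the same colour:
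$$y+\varrho(y)g_k\quad(y\in[a_k,a_{k+1}]),$$
$$a_{k+1}+\varrho(a_{k+1})(\cos t\,g_k+\sin t\,g_{k+1})\quad(0\le t\le\pi/2).$$
These smooth arcs form a continuous curve on the sphere of radius $5$.

Let $\xi$ be a forward tangent to an arc, and let $y$ be a later point on an arc of the same colour. We claim that $\langle\xi,y\rangle\ge0$. There are three cases.

- Suppose that $y$ is on the same arc. This arc is less than half of a circle whose centre is orthogonal to all its tangents, and the claim follows.
- Suppose that $\xi=d+sg_k$ is tangent to the first arc of an edge and $y$ is on the second. Then $\langle\xi,y\rangle$ is a convex combination of $\langle\xi,a_{k+1}+\varrho(a_{k+1})g_k\rangle$ and $\langle d,a_{k+1}\rangle$. Both are nonnegative.
- Suppose that $y$ lies over a later edge. Its $g_k$-coordinate is zero and its $g_{k+1}$-coordinate is nonnegative, so the claim follows from (∗).

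**Step 5. The functions.** Translate the curve by $u$, and divide each arc into equal parameter steps. Call the division points $p_0,p_1,\dots$, and give step $j$, from $p_{j-1}$ to $p_j$, the colour of its arc. Then $\|p_j-u\|=5$ and $\|p_j\|<14$.

Let $Q_j$ be the closed convex cone generated by $p_j$ and by both endpoints of all later steps of the same colour. Put $p_j^*=P_{Q_j}p_{j-1}$.

Let $\xi_j$ be the derivative of the arc at $p_j$, multiplied by the parameter step. Then $\langle\xi_j,p_j\rangle=0$, and $\langle\xi_j,\cdot\rangle\ge0$ on $Q_j$ by Step 4. Hence $P_{Q_j}(p_j-\xi_j)=p_j$, and
$$\|p_j^*-p_j\|\le\|p_{j-1}-p_j+\xi_j\|.$$
On a fixed arc divided into $n$ steps, the right side is $O(n^{-2})$. We can therefore choose the subdivisions so that $\sum_j\|p_j^*-p_j\|\le\frac12$.

Choose $\epsilon_j>0$ and positive integers $m_j$, in the order $\epsilon_1,m_1,\epsilon_2,m_2,\dots$, so that
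$$14(1+\epsilon_j)^{-m_j}+14m_j\sum_{k>j}\epsilon_k\le2^{-j-2}.\tag{5.5}$$
Define
$$\varphi_i=\frac12\sum_{j\text{ of colour }i}\epsilon_j\operatorname{dist}(\cdot,Q_j)^2,\qquad\text{so that}\qquad\nabla\varphi_i=\sum_{j\text{ of colour }i}\epsilon_j(I-P_{Q_j}).$$
Then $F(U_i)$ is the intersection of the cones of colour $i$, and it contains $0$. By (5.4), $\langle y,u\rangle\le169\psi(y)$ on cones of colour 3, and $\langle y,u\rangle\le-169\psi(y)$ on cones of colour 4. Every common fixed point $y$ thus has $\langle y,u\rangle\le0$, and so
$$\|y-u\|\ge13.\tag{5.6}$$

**Step 6. The order.** For $j=1,2,\dots$, apply $U_i$ exactly $m_j$ times, where $i$ is the colour of step $j$. This defines $i(n)$.

For fixed $j$, consider the points
$$y_r=p_j^*+(1+\epsilon_j)^{-r}(p_{j-1}-p_j^*),\qquad r\ge0.$$
They have norm less than $14$ and satisfy $P_{Q_j}y_r=p_j^*$. They lie in every earlier cone of colour $i$, since such a cone contains both $p_{j-1}$ and $Q_j$. Also $y_{r+1}+\epsilon_j(y_{r+1}-p_j^*)=y_r$. Since $U_i$ is nonexpansive,
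$$\|U_iy_r-y_{r+1}\|\le\|y_r-y_{r+1}-\nabla\varphi_i(y_{r+1})\|\le14\sum_{k>j}\epsilon_k.$$

Let $\bar x_1=x_1=p_0$ and $\bar x_{n+1}=U_{i(n)}\bar x_n$. Errors accumulate at most additively under nonexpansive mappings. By (5.5), after $r$ applications in step $j$, this orbit is within $\frac14+\sum_{k<j}\|p_k^*-p_k\|$ of $y_r$. Moreover, $\|y_r-u\|\le5+\|p_j^*-p_j\|$. Hence $\|\bar x_n-u\|\le6$ for all $n$.

Lemma 5.2 gives $\|x_n-u\|\le12$ for every choice of $\{\sigma_n\}$. Together with (5.6), this proves the theorem. □

**Remark 5.5.** The iteration in Theorem 5.4 is (1.2) with exactly one of the four problems treated at each step. Take $C=H$, $h\equiv u$, $\mu_n=1$, $\eta_n=\frac32$, and
$$S=\tfrac32U_1-\tfrac12I,\qquad T=\tfrac32U_2-\tfrac12I,\qquad B=I-U_3,\qquad f(x,y)=\varphi_4(y)-\varphi_4(x).$$
These data satisfy the hypotheses of Theorem 3.1, with $\kappa=0$, $\delta=1$ and $c_1=c_2=\frac14$. When $i(n)\le3$, use $\lambda_n=0$, $\alpha_n=\frac13$, and weight $\frac23$ for the selected mapping. When $i(n)=4$, use $\lambda_n=\alpha_n=1$. Thus the Ky Fan step cannot join $S,T,B$ as a fourth member of the unrestricted order.
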